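# Fast Lower Bounds That Are Exact for Random Bin Packing with Uniform Volumes at Most One Half

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks when a fast lower bound for the Bin Packing problem, one computed in linear time from the sorted volumes, returns the optimum itself. Let the $n$ volumes be independent and uniform on a fixed real interval $[a,b]$ with $0\le a<b\le 1/2$. We prove that, for every such interval, a simple bound based on volume and cardinality equals the optimum with probability tending to 1. We also prove that the rounded-up total volume is optimal with probability tending to 1 for a general class of densities. These are the densities on an interval that remain perfectly packable, with at least three items per bin, under all small bounded perturbations, and that satisfy two regularity conditions. The proofs establish that the optimal packings exist; they give no fast algorithm for constructing them.

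**Keywords:** Bin Packing, lower bounds, probabilistic analysis, perfect packing

## 1 Introduction

An instance $I$ of the *Bin Packing* (BP) problem is a list of $n$ items with volumes $v_i\in[0,1]$. A bin is a set of items of total volume at most 1, and $OPT(I)$ is the least number of bins into which the items can be split. Following Crainic, Perboli, Pezzuto, and Tadei [5], we call a lower bound *fast* if it costs no more than sorting the items.

In the worst case, no such bound can be exact. It is NP-hard even to approximate $OPT$ within an additive constant [14]. Fast bounds are therefore also judged by how often they reach the optimum on random instances. The experiments of [5] draw the volumes uniformly from twelve ranges. In the four ranges with no volume above one half, none of the tested bounds is reported to reach the optimum on any instance with 1000 items. The authors regard medium volumes as the place where fast bounds show their limits.

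The goal of this paper is to show that, for real volumes and large $n$, such instances are solved exactly by a fast bound. We write *w.h.p.* for "with probability tending to 1 as $n\to\infty$".

Our main result, Theorem 9, concerns independent volumes that are uniform on any fixed interval $[a,b]\subseteq[0,1/2]$. It states that the bound $L_{VC}$ of Section 2.1 equals $OPT$ w.h.p. No interval in this range is excluded, whether or not it allows perfect packing. The bound rests on a known counting inequality. What is new is its exactness.

The proof goes through a result that is not restricted to uniform volumes. For the *stable* densities of Definition 1, a random sample can be packed with arbitrarily small total loss, even after an adversary adds a few items (Theorem 2). When stability holds with no constraint on the mean, this gives $OPT=\lceil\sum v_i\rceil$ w.h.p. (Theorem 6).

Section 2 reviews earlier work and states the three published theorems that we use. Section 3 treats stable densities and Section 4 uniform volumes. Section 5 returns to the benchmark classes of [5].

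## 2 Existing Results for the BP Problem

### 2.1 Fast Lower Bounds

Let $S(j)$ be the sum of the $j$ smallest volumes. The simplest fast bound is $L_1=\lceil S(n)\rceil$, with worst-case ratio $1/2$. Martello and Toth [12] obtained the ratio $2/3$. Fekete and Schepers [7] reached the asymptotic ratio $3/4$ with dual feasible functions, and [5] combined these functions with dominance reductions.

We use a counting argument of the kind employed by Dell'Amico and Martello [6] and by Haouari and Gharbi [9]. For $1\le M\le n$, write $n=qM+r$ with $0\le r<M$. Call $M$ *admissible* if

$$S(n)\le M\qquad\text{and}\qquad S\big((q+1)r\big)\le r. \tag{1}$$

The *volume-cardinality bound* $L_{VC}$ is the smallest admissible $M$. Prefix sums give it in $O(n)$ time after sorting.

In a packing with $M$ bins, the $r$ bins with the most items hold at least $(q+1)r$ items. Otherwise one of them, and hence each of the other $M-r$ bins, would hold at most $q$ items, and there would be fewer than $n$ items in all. Thus $OPT$ is admissible, and $L_1\le L_{VC}\le OPT$ on every instance.

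### 2.2 Random Instances

A distribution *allows perfect packing* if the optimal waste $OPT-S(n)$ is $o(n)$. Lueker [11] studied uniform volumes on $[a,b]$ through dual functions and bounded the limit of $OPT/n$. Rhee and Talagrand [16] characterized the intervals that allow perfect packing. For general distributions they estimated the optimum with an error of order $\sqrt n$, up to logarithmic factors [17].

Bounded expected waste is known for uniform volumes on $[0,b]$ with $b<1$ [3]. For finitely many item sizes, Courcoubetis and Weber [4] proved that it holds in the interior of the cone of perfectly packable distributions. Theorem 6 is an exact counterpart of that result for densities. We know of no earlier result that determines the optimum exactly, w.h.p., over the range of Theorem 9.

### 2.3 Results Used in the Proofs

**F1** (Pippenger and Spencer [15], Kahn [10]). For each $\gamma>0$ there is $\delta>0$ with the following property. A 3-uniform hypergraph with degrees at most $\Delta$, in which every pair of vertices lies in at most $\delta\Delta$ edges, is a union of at most $(1+\gamma)\Delta$ matchings.

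**F2** (Aharoni and Haxell [1]). Consider a finite family of graphs on a common vertex set. Suppose that, for every $u\ge1$, the union of any $u$ of them has a matching with more than $2(u-1)$ edges. Then one can choose pairwise disjoint edges, one from each graph.

**F3** (Wang and Wang [18]). Let $g$ be a probability density on $[s,t]$ with mean $1/k$. Suppose that $g$ is non-increasing and $t+(k-1)s\le1$, or that $g$ is non-decreasing and $s+(k-1)t\ge1$. Then there are $k$ random variables, each with density $g$, whose sum is identically 1.

The overall scheme is the iterative absorption method of design theory [2]. Lemma 3(a) adapts an idea used for finite groups by Müyesser and Pokrovskiy [13]: two random sets can almost be matched with an arbitrary third set.

## 3 Exact Packings of Random Items

### 3.1 Stable densities

Fix an interval $J=[a,b]$ and a finite set $\mathcal K$ of consecutive integers, all at least 3. In this section items may be arbitrary real numbers, and sets of items are multisets. The *slack* of a bin is 1 minus its volume. A *sample* always consists of independent draws.

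A *perfect tuple* is a tuple of $k\in\mathcal K$ numbers with sum 1. A non-negative integrable function on $J$ is *perfect* if it is the density of the sum of the coordinate marginals of some finite measure on perfect tuples. Sums and positive multiples of perfect functions are perfect.

We distinguish the *fixed case* $\mathcal K=\{k\}$ from the *free case* $|\mathcal K|\ge2$. In the fixed case, the *excess* of a set of items is $\sum(v_i-1/k)$, and the excess of a function $g$ is $\int(x-1/k)g(x)\,dx$. Perfect functions then have excess zero.

**Definition 1 (Stable density)** *A probability density $f$ on $J$ is stable for $\mathcal K$ if:*

- *S1) $f$ is bounded above and bounded away from zero on $J$;*
- *S2) for each $x\in J$ there is $k\in\mathcal K$ with $(1-x)/(k-1)\in(a,b)$;*
- *S3) there is $\varepsilon_0>0$ such that $f+\varphi$ is perfect for every measurable $\varphi$ on $J$ with $|\varphi|\le\varepsilon_0$. In the fixed case this is required only when $\varphi$ has excess zero.*

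By S2 and compactness, there are $\rho>0$ and a compact interval $R$, containing $J$ in its interior, with the following property. Each $x\in R$ has a cardinality $k(x)\in\mathcal K$ such that

$$y(x):=\frac{1-x}{k(x)-1}\in[a+\rho,\,b-\rho]. \tag{2}$$

**Theorem 2** *Let $f$ be stable, let $\eta>0$, and let $X$ be a sample of size $n$ from $f$. W.h.p., the following holds simultaneously for all $I=X\cup E$, where $E$ is any set of at most $n^{0.6}$ items in $R$.*

1. *In the free case, $I$ fits into $\lceil \mathrm{vol}(I)+\eta\rceil$ bins.*
2. *In the fixed case, if $|I|=km$ and $\mathrm{vol}(I)\le m-\eta$, then $I$ fits into $m$ bins of $k$ items each.*

The proof splits the sample into groups of geometrically decreasing size. Each group takes in all the items left over by the previous one and leaves fewer of its own. The bins are so tight that their slacks have a small total. A bounded number of items remain at the end, and a set reserved in advance absorbs them.

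### 3.2 Tight bins

A *$\gamma$-block* is a list of $k\ge3$ intervals whose centres sum to 1. The last two intervals are *wide* and have a common length $\omega$. The others are *narrow* and have length at most $\gamma\omega/k$.

**Lemma 3** *There is an absolute constant $C$ with the following property. Fix $0<\gamma\le1/100$ and a $\gamma$-block. Let $Y,Z$ be independent uniform samples of size $s$ from its two wide intervals. With probability $1-O(1/s)$, the statement below holds for all lists $X_1,\dots,X_{k-2}$ of $u$ items each, taken from the respective narrow intervals, such that no interval of length $s^{-1.1}$ contains more than $s^{0.7}$ items of $X_1$.*

*There are disjoint bins of slack at most $s^{-1.2}$, each with one item from each of the $k$ lists, whose number is*

- *(a) at least $(1-C\gamma^{1/3})s$, if $u=s$;*
- *(b) equal to $u$, if $u\le s/100$.*

**Proof.** Sort the narrow lists and glue together the items of equal rank. This gives a list $X$ of $u$ numbers whose gaps are at least those of $X_1$. They lie within $\gamma\omega$ of $1-y_0-z_0$, where $y_0,z_0$ are the centres of the wide intervals.

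Cut each wide interval into $N=\lceil s^{5/4}\rceil$ equal slots, numbered from the left. For $x\in X$ put

$$\tau(x)=\big\lfloor N(1-x-y_0-z_0+\omega)/\omega\big\rfloor .$$

Then $|\tau(x)-N|\le\gamma N+1$, and for large $s$ each value of $\tau$ is taken at most $s^{0.7}$ times. If $y$ and $z$ lie in slots whose numbers sum to $\tau(x)$, then $\{x,y,z\}$ is a bin of slack at most $3\omega/N\le s^{-1.2}$.

Retain a Poisson number of items, with mean $(1-\gamma)s$, from each of $Y$ and $Z$. Enough items are available except with exponentially small probability. The slots are now occupied independently with some probability $\pi$, where $\pi N=(1-\gamma-o(1))s$. Keep one item in each occupied slot. Let $M_\tau$ be the matching formed by the pairs of kept items whose slot numbers sum to $\tau$, and put $D=\pi^2N=\Theta(s^{3/4})$.

With the required probability, the following hold for all $\tau\ne\tau'$ in the relevant range:

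- $(1-2\gamma)D\le|M_\tau|\le(1+2\gamma)D$;
- $M_\tau$ and $M_{\tau'}$ share at most $(1+\gamma)\pi D$ vertices in $Y$, and at most as many in $Z$.

Indeed, the first count is binomial. The second is a sum of at most $N$ indicators of mean $\pi^3$ whose dependency graph is a union of paths, so it splits into two binomial variables. Since $\pi D=\Theta(\sqrt s)$, Chernoff's inequality and a union bound apply. These properties do not involve $X$.

(a) Form the hypergraph of triples $(x,y,z)$ with $(y,z)\in M_{\tau(x)}$. It has at least $(1-2\gamma)sD$ edges, and each pair of vertices lies in at most $s^{0.7}=o(D)$ of them. Summing over the kept items $y\in Y$,

$$\sum_y\deg(y)^2\le s^2(1+\gamma)\pi D+2s^{1.7}D=(1+O(\gamma))sD^2 .$$

There are at most $s$ such items, so $\sum_y(\deg(y)-D)^2=O(\gamma)sD^2$. The same holds for $Z$.

A degree $d>(1+\gamma^{1/3})D$ satisfies $d\le2\gamma^{-2/3}(d-D)^2/D$, and no vertex of $X$ has such a degree. Deleting all vertices of such degrees therefore removes only $O(\gamma^{1/3})sD$ edges. By F1, what remains has a matching of size $(1-O(\gamma^{1/3}))s$.

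(b) We apply F2 to the graphs $M_{\tau(x)}$, $x\in X$. Any $u'$ of them include at least $u's^{-0.7}$ distinct matchings. Choose

$$j=\min\{\lceil u's^{-0.7}\rceil,\ \lfloor1/(8\pi)\rfloor\}$$

of these, and delete every edge that meets an edge of another chosen matching. Each matching loses at most $2j(1+\gamma)\pi D<0.3D$ edges. The remaining edges form a matching of size at least $jD/2$. For large $s$ this is at least $\min\{3u',s/20\}>2u'$. ■

### 3.3 Reducing the leftover

Call a set of items *$t$-spread* if no interval of length $1/t$ contains more than $t^{2/3}$ of them.

**Lemma 4** *Let $f$ be stable. There is $\varepsilon\in(0,1)$ such that, with probability $1-O(1/t)$, a sample $G$ of size $t$ from $f$ has the following property.*

*Let $U$ be any $t$-spread set of at most $\varepsilon t$ items in $R$. In the fixed case, suppose also that its excess has absolute value at most $t^{2/3}$. Then $U\cup G$ contains disjoint bins, with cardinalities in $\mathcal K$ and slacks at most $t^{-1.1}$, that cover all of $U$ and all but $\varepsilon t/4$ items of $G$.*

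**Proof.** We choose a small $\gamma$, then a small $\varepsilon$, and let $t$ be large. Except in probability estimates, implied constants depend only on $f$ and $\mathcal K$.

Cut $R$ into $Q$ cells of length at most $\gamma\rho/\max\mathcal K$, with centres $x_1,\dots,x_Q$. Let $B_i$ be the $\gamma$-block with $k(x_i)$ intervals defined as follows. Its first interval is cell $i$. The others are centred at $y(x_i)$ and have length $\rho$ if wide, or $\gamma\rho/k(x_i)$ if narrow. By (2), these other intervals lie in $J$.

Put $\delta=\gamma\varepsilon/Q$. Let $\lambda_i$ be the largest multiple of $\delta$ such that cell $i$ contains at least $\lambda_it$ items of $U$. The number of possible vectors $(\lambda_i)$ is bounded independently of $t$. It therefore suffices to treat simultaneously all sets $U$ with one given vector.

*Step 1: covering $U$.* Put $\lambda_i'=200(C\gamma^{1/3}\lambda_i+\delta)$, so that $\sum_i\lambda_i'=O(\gamma^{1/3}\varepsilon)$. On each interval of $B_i$ other than the cell, take two constant functions, with integrals $\lambda_i$ and $\lambda_i'$. Let $h=\sum_jh_j$ be the sum of all these functions over all blocks. Then $h=O(\varepsilon/\gamma)$ pointwise, so $h\le\min\{f,\varepsilon_0/2\}$ for small $\varepsilon$.

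Give each item $v\in G$, independently, the label $j$ with probability $h_j(v)/f(v)$, and no label with the remaining probability. Conditionally on the labels, the labelled classes are independent uniform samples from their intervals. The unlabelled items are a sample from the density proportional to $f-h$. With the required probability, all class sizes are within $t^{2/3}$ of their means.

If $\lambda_i>0$, apply Lemma 3(a) to $B_i$ with $s=\lfloor\lambda_it-t^{2/3}\rfloor$. The first list consists of items of $U$ in cell $i$, and the other lists come from the classes of mass $\lambda_i$. In each cell $i$, at most $(C\gamma^{1/3}\lambda_i+\delta+o(1))t$ items of $U$ remain. Lemma 3(b) covers them using the classes of mass $\lambda_i'$.

In both applications $s$ is of order $t$. Hence the spread hypothesis of Lemma 3 holds, and the slacks are at most $t^{-1.1}$. Only $O(\gamma^{1/3}\varepsilon t)$ labelled items are unused.

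*Step 2: a perfect function near $f-h$.* We claim that some perfect $g$ satisfies

$$\|g-(f-h)\|_1=O(\gamma^{1/3}\varepsilon). \tag{3}$$

In the free case, S3 allows $g=f-h$. In the fixed case, since the centres of each block sum to 1, the excess of $h$ is

$$-\sum_i(\lambda_i+\lambda_i')(x_i-1/k).$$

This differs by $O(\gamma^{1/3}\varepsilon)$ from $-1/t$ times the excess of $U$, so it is itself $O(\gamma^{1/3}\varepsilon)$. Take $g=f-h+\kappa(x-1/k)$ on $J$, with $\kappa$ chosen to make the excess zero. Then $\kappa=O(\gamma^{1/3}\varepsilon)$, and S3 applies.

*Step 3: packing the unlabelled items.* Let $\nu$ be a measure on perfect tuples that represents $g$, and put $\gamma'=\gamma\varepsilon^3$. Replace each $k$-tuple by the block centred at it, with wide length $\omega$ and narrow length $\gamma'\omega/k$. Define the density of a block as the sum of the uniform probability densities on its intervals.

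Integrating the block densities against $\nu$ amounts to convolving each coordinate marginal of $\nu$ with a uniform kernel. These marginals are dominated by $g$, so they have densities. The result therefore tends to $g$ in $L^1$ as $\omega\to0$. For fixed $\omega$, the block density depends continuously in $L^1$ on the tuple. Consequently, some finite positive combination $g'$ of densities of $\gamma'$-blocks satisfies $\|g'-g\|_1\le\gamma\varepsilon$.

Draw $\lfloor t\|g'\|_1\rfloor$ points from the density proportional to $g'$. They split into independent uniform samples from the intervals of these blocks. With the required probability, the samples of each block have equal sizes up to $2t^{2/3}$ and satisfy the spread hypothesis. Lemma 3(a) packs all but $O(\gamma^{1/3}\varepsilon t)$ of the points.

By (3), a maximal coupling makes these points coincide with the unlabelled items, apart from $O(\gamma^{1/3}\varepsilon t)$ exceptions, again with the required probability. Discard the bins that contain an exceptional point.

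Altogether $O(\gamma^{1/3}\varepsilon t)$ items of $G$ remain. This is at most $\varepsilon t/4$ when $\gamma$ is small. ■

### 3.4 Absorbing the last items

**Lemma 5** *Let $f$ be stable. For each integer $\ell$ and each $\eta>0$, there is a finite union $A$ of perfect tuples, with entries in $(a,b)$, such that the following holds for every set $U$ of at most $\ell$ items in $J$.*

1. *In the free case, $A\cup U$ fits into $\mathrm{vol}(A)+\lceil\mathrm{vol}(U)+\eta\rceil$ bins.*
2. *In the fixed case, if $|U|=km$ and $\mathrm{vol}(U)\le m-\eta$, then $A\cup U$ splits into bins of $k$ items each.*

**Proof.** Take a large integer $N\ge\ell/\eta$ and measure volumes in units of $1/N$. Let $\Gamma$ be the set of integers in $(Na,Nb)$. Represent sets of integer items by their multiplicity vectors, with unit vectors $e_i$. Let $\Lambda$ be the lattice generated by the perfect tuples with entries in $\Gamma$.

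By (2), each integer $i\in NR$ extends to an integer perfect tuple $T_i=(i,y,z,\dots)$ whose other entries lie in $\Gamma$, at distance at least 2 from its ends. Suppose that $i,i+1,i+2\in\Gamma$.

- Comparing $(i,y,z,\dots)$ with $(i+1,y-1,z,\dots)$ gives $e_{i+1}-e_i\equiv e_y-e_{y-1}\pmod\Lambda$.
- Comparing $(i+1,y,z-1,\dots)$ with $(i+2,y-1,z-1,\dots)$ gives $e_{i+2}-e_{i+1}\equiv e_y-e_{y-1}\pmod\Lambda$.

All vectors $e_{i+1}-e_i$ are thus congruent. It follows that $\Lambda$ contains every integer vector on $\Gamma$ with total count zero and total volume zero.

In the fixed case, $\Lambda$ therefore contains every integer vector on $\Gamma$ with count $kj$ and volume $Nj$, for any integer $j$.

In the free case, at least two values $k\in\mathcal K$ have $1/k\in(a,b)$. Otherwise all perfect probability densities would have the same mean, contrary to S3. Two such values can be taken consecutive, and for large $N$ both occur as cardinalities of perfect tuples in $\Gamma$. Hence $\Lambda$ contains every integer vector on $\Gamma$ whose volume is a multiple of $N$.

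Round the items of $U$ up to integers, obtaining $\widetilde U$. The volume increases by at most $N\eta$. In the free case, let $m$ be the least integer with $\mathrm{vol}(\widetilde U)\le Nm$. In both cases, $j=Nm-\mathrm{vol}(\widetilde U)$ is non-negative. Fix $i_0$ with $i_0,i_0+1\in\Gamma$. The vector

$$\widetilde U+j(e_{i_0+1}-e_{i_0})-\sum_{i\in\widetilde U}T_i$$

is supported on $\Gamma$ and belongs to $\Lambda$. Write it as $P'-P$, where $P$ and $P'$ are unions of perfect tuples in $\Gamma$. By adding copies of $T_{i_0}$ to both, we may assume that $P$ contains $j$ copies of $i_0$.

After these $j$ items are enlarged by one unit, $\widetilde U\cup P$ is a union of perfect tuples. It therefore has the packing required. There are finitely many possible sets $\widetilde U$, and we take $A$ to be the disjoint union of their sets $P$. ■

**Proof of Theorem 2.** We may assume $\eta\le1$. Fix a large constant $T$. Let $A$ be given by Lemma 5 with parameters $\ell=5T$ and $\eta/3$.

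Set aside $\lceil n^{0.62}\rceil$ items of $X$. W.h.p., they contain a copy $A'$ of $A$ in which each item is smaller than its counterpart by at most $\eta/(3|A|)$. Let $U_0$ consist of $E$ and the other items set aside.

In the fixed case, the excess of $I$ is $O(n^{0.6})$ w.h.p., uniformly in $E$. Raising the set-aside items of $U_0$ to $b$ would add volume of order $n^{0.62}$. We may thus enlarge them, within $J$, until the excess of $I$ is exactly $-\eta$.

Let $n_0$ be the number of remaining items of $X$, and put $n_i=\lfloor n_0/2^i\rfloor$. Split these items by index into groups $G_i$ of sizes $t_i=n_i-n_{i+1}$, stopping when fewer than $2T$ items are left. With probability $1-O(T^{-1/3})$, the following hold for every $i$:

- $G_i$ has the property of Lemma 4;
- $G_i$ is $t_{i+1}$-spread;
- in the fixed case, the last $n_i$ items have excess of absolute value at most $t_i^{2/3}/2$.

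The second statement follows from S1 and Chernoff's inequality, and the third from Chebyshev's inequality.

Apply Lemma 4 successively to $U_i$ and $G_i$, and let $U_{i+1}\subseteq G_i$ be the uncovered items. The total slack of all bins produced is at most $\sum_it_i^{-0.1}\le\eta/3$ for large $T$.

We check the hypotheses of the lemma. The set $U_0$ has only $O(n^{0.62})$ items, so it is small enough and $t_0$-spread. Each later set is spread and satisfies $|U_{i+1}|\le\varepsilon t_i/4\le\varepsilon t_{i+1}$. In the fixed case, $I$ is the disjoint union of $U_i$, $A'$, the bins already formed, and the last $n_i$ items. The excess of $U_i$ is therefore at most $2\eta+t_i^{2/3}/2\le t_i^{2/3}$ in absolute value.

At the end, apart from $A'$, a set $U$ of at most $5T$ items of $J$ is unpacked. The slack of the bins and the replacement of $A'$ by $A$ each cost at most $\eta/3$. In the free case, Lemma 5 completes a packing with at most $\lceil\mathrm{vol}(I)+\eta\rceil$ bins. In the fixed case, $k$ divides $|U|$ and the excess of $U$ is at most $-\eta/3$, so Lemma 5 applies again.

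The failure probability is $O(T^{-1/3})+o(1)$, and $T$ is arbitrary. ■

**Theorem 6** *Let the volumes be a sample from a density on $[a,b]\subseteq[0,1]$ that is stable for some $\mathcal K$ with $|\mathcal K|\ge2$. Then $OPT=L_1$ w.h.p.*

**Proof.** By Theorem 2, $OPT\le\lceil S(n)+\eta\rceil$ w.h.p. for each $\eta>0$. Condition on all the items but one. Since the density is bounded, $S(n)$ lies within $\eta$ of an integer with probability $O(\eta)$. Let $\eta$ tend to zero. ■

A proper mixture of a stable density and a bounded perfect density on $J$ is again stable. Thus, if $J$ carries one stable density, the stable densities are dense among the bounded perfect ones in the supremum norm.

## 4 Average-Case Analysis for Uniform Volumes

### 4.1 Stability of uniform densities

**Lemma 7** *For $k\ge3$, the uniform density on any interval centred at $1/k$ is stable for $\{k\}$.*

**Proof.** Conditions S1 and S2 are immediate. For S3, rescale the interval to $[-1,1]$, so that perfect tuples have sum zero. Pairs $(x,-x)$ with $x$ uniform can be appended to a tuple, so it suffices to consider $k=3$ and $k=4$. In each case we first give a distribution on the zero-sum section of the cube with uniform marginals.

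For $k=3$, use the density $\frac12\max_i|x_i|$ in the coordinates $(x_1,x_2)$. This is the hexagonal distribution of Gross and Wagner [8]. Its marginal density at $x$ is $\frac12\big(x^2+(1-x^2)\big)=\frac12$.

For $k=4$, take $(x_1,x_2)$ uniform on the square. Let $(-x_3,-x_4)$ be a conditionally independent copy with the same sum. In the coordinates $(x_1,x_2,x_4)$, the density is $1/(8-4|x_1+x_2|)\ge1/8$.

Now let $\varphi$ be bounded with $\int x\varphi=0$. Subtracting a constant, which only changes the multiple of the uniform density, we may assume that $\int\varphi=0$ as well. Then $\varphi=\psi''$, where $\psi$ and $\psi'$ vanish at $\pm1$. Extend $\psi$ by zero. Fix a smooth function $\chi\ge0$, not identically zero, supported in $[1/4,1/2]$. Put

$$F=\psi(x_1)\chi(x_2-x_3)\quad(k=3),\qquad F=\psi(x_1)\chi(x_2-x_3)\chi(x_4)\quad(k=4).$$

In the coordinates above, let $H=\partial_1(\partial_1-\partial_2)F$.

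The $x_2$-marginal of $H$ vanishes, as does the $x_4$-marginal, because $H$ is a $\partial_1$-derivative. The $x_3$-marginal vanishes because $H$ is a derivative along the direction $\partial_1-\partial_2$, which preserves $x_3$. The $x_1$-marginal is $c_0\psi''=c_0\varphi$ for a constant $c_0>0$.

Moreover, $|H|=O(\|\varphi\|_\infty)$. The support of $H$ lies in the part of the section where the base density is at least $1/16$. For small $\varphi$, adding $H/c_0$ to the base density therefore gives a non-negative measure whose marginals sum to $k/2+\varphi$. ■

From now on, $0\le a<b\le1/2$ and $\mu=(a+b)/2$. Let $p\ge2$ be the integer for which

$$\alpha:=\frac1{p+1}\le\mu<\beta:=\frac1p ,$$

and put $d=\beta-\alpha$.

**Lemma 8** *If $\mu>\alpha$ and $b-a>2d$, then $p\ge3$ and the uniform density on $[a,b]$ is stable for $\{p,p+1\}$.*

**Proof.** Put $u=\alpha-a$ and $w=b-\beta$. The hypotheses give $|u-w|<d<u+w$. In particular $u,w>0$, and $\beta<b\le1/2$ gives $p\ge3$. Also,

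$$a<\beta-w<\alpha+u<b .$$

The intervals $J_1=[a,\alpha+u]$ and $J_2=[\beta-w,b]$ are centred at $\alpha$ and $\beta$. They overlap and cover $[a,b]$, which gives S2. Condition S1 is immediate.

For S3, we first show that $1_{[a,b]}-\theta(1_{J_1}+1_{J_2})$ is perfect for some $\theta>0$. Define

$$s=\max\{a,\ \beta-(p-1)w\}<\beta-w,\qquad t=\min\{b,\ \alpha+pu\}>\alpha+u .$$

The chords of the parabola $y=x^2$ over $J_1$ and $J_2$ cross at a point $P$ strictly above the parabola. We claim that $P$ lies strictly below the line of the chord over $[s,t]$. If $s=a$, this follows by comparison with the chord over $J_1$. If $t=b$, it follows by comparison with the chord over $J_2$.

Otherwise $(p-1)w<d+u$ and $pu<d+w$. Adding these inequalities and using $u+w>d$ forces $p=3$. They also give $u,w<d$. Change coordinates so that $\alpha=0$ and $d=1$, and put $e=u+w-1\in(0,1)$. Then

$$s=u-w-e,\qquad t=3u,\qquad P=(x_P,u^2),\qquad u-x_P=\tfrac12e(2w-e)\in(0,ew).$$

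The height of $P$ above the line is

$$(u-s)(u-t)+(u-x_P)(s+t)<-2u(w+e)+4uew<0,$$

because $w,e<1$. This proves the claim.

Thus $P$ is interior to the convex hull of the arc over $[s,t]$. There is consequently a random variable $W\in[s,t]$ with $\mathbb E(W,W^2)=P$ that takes each of the values $\beta-w$ and $\alpha+u$ with probability at least some $\theta>0$. Since $P$ lies on both chords,

$$\mathbb E(W-\alpha)^2=u^2,\qquad \mathbb E(W-\beta)^2=w^2. \tag{4}$$

On $[a,b]$, define

$$g_1(x)=\Pr(W\ge x)-\theta1_{J_1}(x),\qquad g_2(x)=\Pr(W\le x)-\theta1_{J_2}(x).$$

Both functions are non-negative, and (4) gives $\int(x-\alpha)g_1=\int(x-\beta)g_2=0$. The function $g_1$ is non-increasing and supported in $[a,t]$, with $t+pa\le1$. The function $g_2$ is non-decreasing and supported in $[s,b]$, with $s+(p-1)b\ge1$. By F3, both are perfect. Their sum is $1_{[a,b]}-\theta(1_{J_1}+1_{J_2})$ almost everywhere.

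Finally, split any bounded $\varphi$ as $\varphi_1+\varphi_2$, with $\varphi_i$ supported on $J_i$. The functions $x-\alpha$ and $x-\beta$ are linearly independent on $J_1\cap J_2$. By moving an affine function on this overlap from one part to the other, we can arrange that

$$\int(x-\alpha)\varphi_1=\int(x-\beta)\varphi_2=0,\qquad \|\varphi_i\|_\infty=O(\|\varphi\|_\infty).$$

For small $\varphi$, Lemma 7 shows that both functions $\theta1_{J_i}+\varphi_i$ are perfect. Adding $g_1+g_2$ proves S3. ■

### 4.2 Exactness of the volume-cardinality bound

**Theorem 9** *Fix $0\le a<b\le1/2$, and let the $n$ volumes be independent and uniform on $[a,b]$. Then $OPT=L_{VC}$ w.h.p.*

**Proof.** Fix a small $\eta>0$. We find a packing with at most $L_{VC}$ bins outside an event of probability $O(\eta)+o(1)$, which suffices. As in Theorem 6, we may assume that $S(n)$ is at distance at least $3\eta$ from every integer. We need two preliminary observations.

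*Cores.* Call the first $\lceil n^{0.55}\rceil$ items, by index, the *pool*. Let $J'\subseteq[a,b]$ be a fixed interval centred at $1/k$, with $k\ge3$. Shorten it by $n^{-0.45}$ at each end. The *core* of $J'$ consists of the items outside the pool that lie in the shortened interval. W.h.p.:

> $(*)$ Every set of $km$ items with volume at most $m-\eta$ fits into $m$ bins, provided that it consists of the core and at most $n^{0.58}$ other items from a suitable fixed neighbourhood of $J'$.

To see this, condition on the size of the core, which is of order $n$. Dilate about $1/k$ so that the shortened interval becomes $J'$. The dilation factor tends to 1, and the dilation does not change which sets of $k$ items are bins. Lemma 7 and Theorem 2 now give $(*)$.

*The smallest items.* For $0\le r\le n/(p+1)$, put $\sigma(r)=r-S((p+1)r)$. Let $r^*$ be the largest $r$ with $\sigma(r)\ge0$. We have

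$$L_{VC}\ge\big\lceil(n-r^*)/p\big\rceil\qquad\text{whenever } S(n)>\alpha n. \tag{5}$$

Indeed, an admissible $M\le n/p$ then has $q=p$ in (1), so $n-pM\le r^*$.

Put $c=\max\{a,2\alpha-a\}\le b$. If $a\ge\alpha$, then $r^*=0$ almost surely. Suppose that $a<\alpha$, so that $[a,c]$ is centred at $\alpha$. Let $n_c$ be the number of items in $[a,c]$. W.h.p., their volume is $\alpha n_c+O(n^{0.51})$. Also w.h.p., $\sigma$ decreases by at least a positive constant at each step in the range $(p+1)r\ge0.9n_c$. Hence

$$(p+1)r^*=n_c+O(n^{0.51}). \tag{6}$$

In this range, the $(p+1)r$ smallest items include every item of $[a,\alpha]$. Condition on everything except the volume of the first item, by index, that falls in $[a,\alpha]$. That volume is uniform, and it translates all these well-separated values $\sigma(r)$ together. With probability $1-O(\eta)$, none of them lies in $[0,\eta)$.

Consequently, whenever $0\le r^*-r=O(n^{0.51})$, we have

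$$\eta\le\sigma(r)=O(n^{0.51}). \tag{7}$$

For these $r$, the $(p+1)r$ smallest items consist of the core of $[a,c]$ and $O(n^{0.55})$ further items of $[a,c+o(1)]$.

We now distinguish four cases.

**1. $\mu>\alpha$ and $b-a>2d$.** Lemma 8 and Theorem 6 give $OPT=L_1$.

**2. Either $\mu>\alpha$ and $b-a<2d$, or $\mu=\alpha$, $b\le\beta$, and $S(n)>\alpha n$.** If $a<\alpha$, then (7) and $(*)$ pack the $(p+1)r^*$ smallest items into $r^*$ bins. We claim that the other items can be packed $p$ to a bin. This uses $\lceil(n-r^*)/p\rceil$ bins in all, and (5) finishes the case.

The claim is trivial if $b\le\beta$. Otherwise $c<b$, and the midpoint of $[c,b]$ is smaller than $\beta$. The pairs and triples in the proof of Lemma 7 give $p$ random variables, each uniform on $[c,b]$, with a constant sum smaller than 1. Pad the remaining items to a multiple of $p$ with copies of $b$, and draw as many independent copies of this $p$-tuple as there are bins to fill. W.h.p., the sorted entries of these tuples and the sorted items are both uniformly within $o(1)$ of the quantiles of the uniform distribution on $[c,b]$. Replacing each entry by the item of the same rank proves the claim.

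**3. $\mu>\alpha$ and $b-a=2d$.** Now $[a,c]$ and $[c,b]$ are centred at $\alpha$ and $\beta$, and $p\ge3$. By (5),

$$M:=\max\big\{\lceil S(n)\rceil,\ \lceil(n-r^*)/p\rceil\big\}\le L_{VC}.$$

By (6), both terms equal $\alpha n_c+\beta(n-n_c)+O(n^{0.51})$. Thus $r=n-pM$ satisfies $0\le r^*-r=O(n^{0.51})$, and (7) holds.

Let $I_1$ contain the $(p+1)r$ smallest items, and $I_2$ the other $p(M-r)$ items. Consider the pool items in a small fixed neighbourhood of $c$. W.h.p., there are $\Theta(n^{0.55})$ of them on each side of $c$, and their consecutive gaps are $o(1)$. Repeatedly exchange such an item of $I_1$ with the next larger pool item of the neighbourhood, whenever the latter belongs to $I_2$.

Each exchange raises $\mathrm{vol}(I_1)$ by $o(1)$, and continuing to the end would raise it by $\Theta(n^{0.55})$. By (7), we can stop when

$$\eta\le r-\mathrm{vol}(I_1)\le2\eta .$$

Since $M-S(n)\ge3\eta$, we then have $\mathrm{vol}(I_2)\le M-r-\eta$. Two applications of $(*)$ pack $I_1$ into $r$ bins and $I_2$ into $M-r$ bins.

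**4. $\mu=\alpha$, outside Case 2.** Put $k=p+1$, so that $(*)$ applies to $J'=[a,b]$. W.h.p., $1\le|S(n)-n/k|\le n^{0.51}$.

Suppose first that $S(n)<n/k$ and $a\ge1/(k+1)$. Almost surely every item exceeds $1/(k+1)$, and no $M<n/k$ is admissible: the second condition of (1) fails if $r>0$, and the first fails if $r=0$. Pad the instance to a multiple of $k$ with items of volume $1/k$. Then $(*)$ packs it into $\lceil n/k\rceil\le L_{VC}$ bins.

Two possibilities remain:

- $S(n)<n/k$ and $a<1/(k+1)$, in which case put $k'=k+1$;
- $S(n)>n/k$ and $b>1/(k-1)$, in which case put $k'=k-1$.

In both, $1/k'\in(a,b)$, and hence $k'\ge3$. Let $M=L_1$ and $r=|n-kM|=O(n^{0.51})$. Then $n=k'r+k(M-r)$.

Fix a $(1/100)$-block of $k'$ intervals inside $[a,b]$, all centred at $1/k'$. Random labelling of the pool supplies independent uniform samples of size $s=\Theta(n^{0.55})$ from these intervals. By Lemma 3(b), they contain $r$ disjoint bins of $k'$ items with total slack at most $rs^{-1.2}=o(1)$. The other $k(M-r)$ items have volume at most $M-r-\eta$, and $(*)$ packs them into $M-r$ bins. ■

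## 5 The Benchmark Classes

Table 1 applies the four cases to the continuous versions of the classes of [5] with $b\le1/2$. The limits of $OPT/n$ belong to the first-order theory of [11, 16]. Theorem 9 adds that, in every row, $L_{VC}$ w.h.p. does not miss a single bin.

| Interval | Case | Limit of $OPT/n$ | Limit of $(OPT-L_1)/OPT$ | Gap of $L_1$ reported in [5], $n=1000$ |
|---|---|---|---|---|
| $[0.20,0.50]$ | 2 | $19/54$ | 0.53% | 6.38% |
| $[0.20,0.40]$ | 1 | $3/10$ | 0 | 4.14% |
| $[0.20,0.35]$ | 2 | $5/18$ | 1% | 7.20% |
| $[0.20,0.30]$ | 2 or 4 | $1/4$ | 0 | 1.60% |

Table 1: Uniform classes with no volume above one half

The experiments of [5] use integer volumes and finite $n$, so Theorem 9 does not cover them literally. The difference between the last two columns nevertheless suggests that much of the reported gap comes from the reference packings rather than from the lower bounds.

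## 6 Conclusions

For uniform real volumes on any fixed interval within $[0,1/2]$, the optimal value of the BP problem is w.h.p. given by a lower bound computable in linear time after sorting. For densities that are stable in the free case, the rounded-up total volume already suffices.

We have not obtained a rate of convergence or an efficient construction of the optimal packing. Theorem 9 also leaves out uniform volumes with $b>1/2$. There, bins of two items can be essential to a perfect packing, whereas our tight bins require at least three items.
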